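# On data reduction by request types for dynamic vector bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an instance of dynamic vector bin packing (DVBP), given as a list of requests with $\tau$ types and $d$ resources, can be shrunk in polynomial time to size polynomial in $\tau+d$. The answer depends on a single bin. Under the Exponential Time Hypothesis, exact data reduction cannot reach size $2^{o(\tau)}$, even for $d=1$. Yet, in polynomial time, one can either find a packing with at most one bin more than the optimum or compute an equivalent instance, with multiplicities in binary, of size polynomial in $\tau+d$. The reason is that, with one extra bin, $O(\tau\log\tau)$ distinct bin contents suffice in every dimension. We also give $(1+\varepsilon)$-approximate kernels of size polynomial in $\tau$, $d$, and $1/\varepsilon$.

## 1. Introduction

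Virtual machines occupy several resources of a server for a limited time. Van Bevern, Melnikov, Smirnov, and Tsidulko [1] studied data reduction for the resulting offline packing problem, which generalizes dynamic bin packing [2].

**Problem 1.1 (Dynamic vector bin packing, DVBP).**

*Input:* A capacity $b\in\mathbb N^d$ and a list of $n$ requests. Request $i$ has a demand $a^{(i)}\in\mathbb N^d$ and is active at the times $t$ with $s^{(i)}\le t<e^{(i)}$.

*Find:* A partition of the requests into the least number $\mathrm{OPT}$ of bins such that, in each bin and at each time, the demands of the active requests sum to at most $b$.

**Definition 1.2 (flavor, type, height [1]).** The *flavor* of a request is its demand. Its *type* consists of its demand, start time, and end time. We write $\tau$ for the number of types. The *height* is the largest number of simultaneously active requests.

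**Example 1.3.** The data reduction of [1] lowers the number of types much faster than the number of requests. With a permitted error of 16%, it leaves more than 700,000 requests of an Azure trace, but only 310 types [1, Figure 1].

This suggests a question: *once there are few types, how much solution quality has to be given up to make the whole instance small?*

The abstract of [1] mentions hardness with respect to request types, but the lower bound proved there concerns flavors and height. Its proof places many instances in disjoint time intervals, which creates many types. As we explain in Section 3, such a composition is unlikely to exist for the parameter $\tau+d$.

The closest earlier work concerns static bin packing with multiplicities encoded in binary. This problem is solvable in time doubly exponential in $\tau$, also for vectors [9, 18, 14]. Jansen, Ohnesorge, and Pirotton [12] showed that this is necessary under the Exponential Time Hypothesis (ETH), following a similar result for integer cones [19]. For a formula with $m$ clauses, their multiplicities have $\Omega(m^2)$ bits. Their reduction therefore says nothing about instances given as lists.

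An extra bin has been studied for static bin packing with $d=1$. In this setting, it allows a kernel polynomial in the number of bins [6]. An algorithm with one extra bin and running time doubly exponential in $\tau$ was given in [16]. Recently, Jansen, Ohnesorge, and Pirotton [13] proved that $O(\tau)$ distinct bin contents suffice with one extra bin, whereas optimal packings can need $2^{\Omega(\tau)}$ [15]. Their repacking argument relies on item sizes being scalars.

**Our results and outline of this work.** Section 2 collects notation and tools.

In Section 3, we show that, under ETH, DVBP has no kernel of size $2^{o(\tau)}$, even for $d=1$ and identical time intervals. For fixed $d$, size $2^{O(\tau)}$ is attainable. The proof also extends the doubly exponential dependence on $\tau$ shown in [12] to lists.

In Section 4, we show that accepting one extra bin brings the size down to a polynomial in $\tau+d$. To this end, we prove that $O(\tau\log\tau)$ distinct bin contents then suffice, which is tight for unbounded $d$. We also find a packing with at most $\mathrm{OPT}+1$ bins in time $2^{O(\tau^2\log^2\tau)}d^{O(\tau)}n$ plus a polynomial.

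In Section 5, we give a $(1+\varepsilon)$-approximate kernel of size $d\cdot\mathrm{poly}(\tau/\varepsilon)$. It can be applied after the data reduction of [1], which has no size guarantee.

## 2. Preliminaries

We write $|I|$ for the bit length of an instance $I$ and $\log x$ for $\max\{1,\log_2x\}$. Instances are lists unless stated otherwise, so $n\le|I|$. An instance *with multiplicities* lists each type once, together with its number of requests in binary. We assume that each request fits into an empty bin.

### 2.1. Data reduction with performance guarantees

The decision version of DVBP asks whether $\mathrm{OPT}\le k$. A *kernel* is an equivalent instance computed in polynomial time.

An *$\alpha$-approximate kernel* [22] of $I$ is an instance $I'$, computed in polynomial time, such that every $\beta$-approximate solution of $I'$ can be turned in polynomial time into an $\alpha\beta$-approximate solution of $I$. In both cases, the *size* is the bit length of the output.

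By the sparsification lemma [11], ETH gives a constant $c_0>0$ such that satisfiability of formulas with $m$ clauses of three literals each cannot be decided in $O(2^{c_0m})$ time.

### 2.2. Configurations

From now on, we index demands by types. Let $\nu_i$ be the number of requests of type $i$. Let $P$ be the polytope of all $x\in\mathbb R^\tau$ with $0\le x\le\nu$ and
$$\sum_{i\text{ active at }t}x_ia^{(i)}\le b\qquad\text{for every start time }t.$$
It has at most $(d+2)\tau$ inequalities. Its integer points are the possible bin contents, and we call them *configurations*.

A packing into $k$ bins amounts to $k$ configurations with sum $\nu$. A sum of at least $\nu$ suffices, since surplus requests can be dropped.

Let $\mathbf e_i$ be the $i$-th unit vector and let $\mu_i\ge1$ be the largest integer with $\mu_i\mathbf e_i\in P$. Every configuration satisfies $x_i\le\mu_i$. We measure errors in the norm
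$$\|x\|:=\sum_{i=1}^\tau |x_i|/\mu_i .$$

**Lemma 2.1.** If $k$ configurations have sum $y$ and $\|\nu-y\|\le1$, then adding one more configuration gives a sum of at least $\nu$.

*Proof.* Let $x_i:=\max\{0,\nu_i-y_i\}$. Since $\|x\|\le1$, the integer vector $x$ is a convex combination of $0$ and the points $\mu_i\mathbf e_i$. Hence $x\in P$. ∎

### 2.3. Known tools

**Proposition 2.2.**

(a) [8] Given $v\in\mathbb Q^r$ and $N\in\mathbb N$, one can compute in polynomial time $\bar v\in\mathbb Z^r$ with $\|\bar v\|_\infty\le2^{4r^3}N^{r(r+2)}$ such that $v\cdot x$ and $\bar v\cdot x$ have the same sign for all $x\in\mathbb Z^r$ with $\|x\|_1<N$.

(b) [5] A nonnegative integer combination of vectors from $\{0,\dots,N\}^r$ is a nonnegative integer combination of at most $2r\log(4rN)$ of these vectors.

(c) [20, 17, 8] A mixed integer linear program with $r$ integer variables is solvable in time $r^{O(r)}$ times a polynomial in its length.

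(d) [3, 10], see also [9]. Let a polytope in $\mathbb R^r$ be given by $f$ inequalities with integer data of absolute value at most $\Delta$. The vertices of the convex hull of its integer points can be listed in $(rf\log\Delta)^{O(r)}$ time.

(e) [1, Theorem 4.1] Given $K\ge\mathrm{OPT}$, DVBP is solvable in $2^{O(\tau K\log(\tau K))}\mathrm{poly}(|I|)$ time.

(f) [14, Corollary 20] Static vector bin packing with $\tau$ types, in any dimension, is solvable in $2^{2^{O(\tau)}}\mathrm{poly}(|I|)$ time.

**Lemma 2.3.** In polynomial time, one can compute

(i) an instance with multiplicities that has the same vector $\nu$ and the same configurations as $I$, and consists of $O(d\tau)$ numbers of $O(\tau^3+\tau^2\log n)$ bits each, and

(ii) for the decision version, an equivalent list instance of size $\mathrm{poly}(\tau,d,\log n)$.

*Proof.* (i) Replace the start and end times by their ranks. For each resource $j$, apply Proposition 2.2(a) to $(a^{(1)}_j,\dots,a^{(\tau)}_j,b_j)$ with $N=n+2$. This preserves nonnegativity. It also preserves the sign of $\sum_ix_ia^{(i)}_j-b_j$ for all integer vectors $0\le x\le\nu$.

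(ii) We may assume $k\le n$. Proposition 2.2(b), applied to the vectors $(x,1)$ for configurations $x$, shows that the decision version with multiplicities is in NP. The list version is NP-hard, since it contains bin packing. Apply a polynomial-time reduction from the former to the latter to the instance from (i). ∎

It remains to get rid of $\log n$. Like several kernels in [6], ours do so by solving the instance whenever $n$ is so large that an exponential algorithm takes polynomial time.

## 3. Classification results

This section concerns exact data reduction.

### 3.1. Existence of exponential-size kernels

**Proposition 3.1.** DVBP has a kernel of size $2^{O(\tau)}\mathrm{poly}(d)$.

*Proof.* DVBP is static vector bin packing with one dimension for each pair of a resource and a start time. For a suitable constant $c$, Proposition 2.2(f) solves it in polynomial time whenever $\log n\ge2^{c\tau}$. Otherwise, apply Lemma 2.3(ii). ∎

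### 3.2. Non-existence of subexponential-size kernels

**Theorem 3.2.** Assume ETH. Even if $d=1$ and all requests have the same time interval, DVBP has

(i) no algorithm deciding $\mathrm{OPT}\le k$ in $2^{2^{o(\tau)}}\mathrm{poly}(|I|)$ time, or in $2^{\mathrm{poly}(\tau)k^{1-\eta}}\mathrm{poly}(|I|)$ time for a constant $\eta>0$,

(ii) no kernel of size $2^{o(\tau)}$, and

(iii) no scheme that, given $\varepsilon$, provides a $(1+\varepsilon)$-approximate kernel of size $2^{o(\tau)}(1/\varepsilon)^{o(1)}$ with both of its algorithms running in $\mathrm{poly}(|I|,1/\varepsilon)$ time.

The second bound in (i) shows that the dependence on the number of bins in Proposition 2.2(e) is nearly optimal.

We cannot expect an AND-composition, as used in [1], to exclude even polynomial kernels. A composition of $s$ instances of length $N$ runs in polynomial time, so its output has $\log n=O(\log(sN))$. If it had $\tau+d\le\mathrm{poly}(N+\log s)$, then Lemma 2.3 would compress it to $\mathrm{poly}(N+\log s)$ bits. The mere existence of the composition would thus imply $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$ [4].

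Instead, we use a reduction that takes exponential time with an arbitrarily small exponent. Its first ingredient is a variant of the constraint aggregation in [15, 12].

**Lemma 3.3.** Let $A\in\mathbb Z^{f\times r}$, $c\in\mathbb Z^f$, $t\in\mathbb N^r$, and $k\ge1$. Let $D$ bound $f$, $r$, $k$, and the absolute values of all entries. In $D^{O(1)}$ time, one can list a DVBP instance with $d=1$, one time interval, and at most $r+f+1$ types that fits into $k$ bins if and only if $t$ is a sum of $k$ vectors $x\in\mathbb N^r$ with $Ax\le c$.

*Proof.* Let $t':=kc-At$. If $t'$ has a negative entry, then no such sum exists, and we output $k+1$ requests that each fill a bin.

Otherwise, let $\Gamma:=\|t\|_1+\|t'\|_1+2$. Add a slack variable to each inequality. Then add one filler variable and a last equation saying that all variables sum to $\Gamma$. Call the resulting system $\bar Ax=\bar c$, and let
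$$\bar t:=(t,\;t',\;k\Gamma-\|t\|_1-\|t'\|_1).$$
We have $\bar A\bar t=k\bar c$. Moreover, $t$ is a sum of $k$ solutions of the old system if and only if $\bar t$ is a sum of $k$ nonnegative integer solutions of the new one. Here, the choice of $\Gamma$ ensures that each filler value is nonnegative.

Let $n:=k\Gamma$, $R:=2D(n+1)$, and $\rho:=(1,R,\dots,R^f)$. For each variable $i$, create $\bar t_i$ requests with demand $(\rho\bar A)_i$. Set $b:=\rho\bar c$. There are $n=D^{O(1)}$ requests. Since $R\ge6D$, all demands lie between $0.8R^f$ and $1.2R^f$, and $b\ge1.8R^f$.

The total demand is $kb$. Thus $k$ bins suffice if and only if the requests can be split into $k$ exactly full bins. A bin with content $0\le x\le\bar t$ is exactly full if and only if $\rho(\bar Ax-\bar c)=0$.

The first $f$ entries of $\bar Ax-\bar c$ have absolute value at most $D(n+1)<R$. Reducing the last equation modulo $R,R^2,\dots,R^f$ shows that they vanish, and then so does the last entry. Hence the exactly full bins are the solutions $x\le \bar t$ of $\bar Ax=\bar c$. ∎

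The next lemma uses the exponentiation gadget of [15]. As in [12], it arranges for the total of every variable to be known in advance. The new point is to spread the formula over the binary digits of $O(\log m)$ multiplicities, each with only a small fraction of $m$ digits.

**Lemma 3.4.** Fix $\delta>0$. A formula with $m$ clauses of three literals can be turned in $O(2^{\delta m})$ time into a DVBP instance with $d=1$, one time interval, and $\tau=O(\log m)$ that fits into $7m$ bins if and only if the formula is satisfiable.

*Proof.* Let $M:=7m$. We proceed in four steps.

*Step 1: Exact cover.* Order the occurrences of each variable cyclically, and let $\omega^+$ be the successor of occurrence $\omega$. Our *elements* are the clauses and the pairs $(\omega,0)$ and $(\omega,1)$ for all occurrences $\omega$.

Consider a clause $C$ with occurrences $\omega_1,\omega_2,\omega_3$. For each of the seven ways to give these occurrences values $v_1,v_2,v_3\in\{0,1\}$ that satisfy $C$, create the *tuple*
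$$\bigl(C,\ (\omega_1,v_1),(\omega_2,v_2),(\omega_3,v_3),\ (\omega_1^+,1-v_1),(\omega_2^+,1-v_2),(\omega_3^+,1-v_3)\bigr).$$
There are $M$ elements and $M$ tuples.

An *exact cover* is a set of $m$ tuples in which every element appears once. It contains one tuple per clause. Given one tuple per clause, both $(\omega^+,0)$ and $(\omega^+,1)$ appear if and only if $\omega$ and $\omega^+$ receive the same value. Thus an exact cover exists if and only if the formula is satisfiable.

*Step 2: Names.* Let $g$ be a constant to be chosen later, and let $w=2^\ell$ be the least power of two with $gw\ge M$. A *name* is a pair $(\gamma,o)\in\{1,\dots,g\}\times\{0,\dots,w-1\}$. Its *code* is
$$E(\gamma,o):=2^o\,\mathbf e_\gamma\in\mathbb N^g .$$
Fix a set $J$ of $M$ names, and use it to label both the elements and the tuples bijectively. Let $E(J):=\sum_{j\in J}E(j)$. We need the following fact.

$(*)$ *If the codes of $M$ names, repetitions allowed, sum to $E(J)$, then these names are exactly the members of $J$.*

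Indeed, consider a number with $r$ ones in binary, written as a sum of powers of two. Repeatedly merging two equal powers shows that the sum has at least $r$ terms, with equality only for the binary expansion. The coordinates of $E(J)$ have $M$ ones in total, so equality holds in each coordinate.

*Step 3: The system.* All variables are nonnegative integers. Let $\Delta:=7\cdot2^w$. For a binary variable $u$ and a linear expression $0\le x\le\Delta$, we can introduce a *product variable* $y=ux$ by requiring
$$y\le x,\qquad y\le\Delta u,\qquad y\ge x-\Delta(1-u).$$

A *name gadget* has binary variables $u_1,\dots,u_g$ with sum one, which select $\gamma$. It also has binary variables $o_0,\dots,o_{\ell-1}$, the digits of $o$. We call these $g+\ell$ variables the *bits* of the name. Further variables satisfy
$$\pi_0=1,\qquad\pi_{i+1}=\pi_i+(2^{2^i}-1)\cdot(o_i\pi_i)\quad(0\le i<\ell),$$
so that $\pi_\ell=2^o$. Finally, the products $u_1\pi_\ell,\dots,u_g\pi_\ell$ form the code of the name.

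Our system $Ax\le c$ consists of

1. eight name gadgets, for names $j,p_1,\dots,p_7$,
2. for each bit $u$ of $p_1,\dots,p_7$, the $g$ products $u\cdot E(j)$,
3. a binary variable $\chi$, and
4. the $g$ products $\chi\cdot(E(p_1)+\dots+E(p_7))$.

It has $O(g(g+\ell))=O(\log m)$ variables and inequalities. Each choice of the eight names and of $\chi$ extends to exactly one solution.

*Step 4: The target.* Call a solution *correct for* $j\in J$ if its names are $j$ and the labels of the seven entries of tuple $j$. The variables in items 1 and 2 do not depend on $\chi$. For each of them, let its entry in $t$ be the sum, over $j\in J$, of its value in a solution correct for $j$. Let the target be $m$ for item 3 and $E(J)$ for item 4.

Given an exact cover, take one correct solution for each $j\in J$, with $\chi=1$ exactly for the tuples in the cover. These $M$ solutions sum to $t$.

Conversely, let $M$ solutions sum to $t$. The codes of their first names sum to $E(J)$. By $(*)$, each $j\in J$ is the first name of exactly one solution. For each bit $u$, the binary digits of the total of $u\cdot E(j)$ now determine the value of $u$ in every solution. By the choice of $t$, all solutions are therefore correct. Exactly $m$ of them have $\chi=1$, and the $M$ entries of their tuples have codes summing to $E(J)$. By $(*)$, these tuples form an exact cover.

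Apply Lemma 3.3 with $k=M$. We can take $D=O(m2^w)$, where $w\le14m/g+1$. The exponent in the running time $D^{O(1)}$ does not depend on $g$. For sufficiently large $g$, the running time is thus $O(2^{\delta m})$. ∎

*Proof of Theorem 3.2.* (i) Suppose that the polynomial factor is $|I|^c$. Apply Lemma 3.4 with $\delta=c_0/(2c)$, assuming $c\ge1$. Since $\tau=O(\log m)$ and $k=7m$, either algorithm decides satisfiability in $2^{o(m)}\cdot2^{c_0m/2}$ time. This contradicts ETH.

(ii) An instance of $N$ bits can be solved by enumeration in $2^{O(N\log N)}$ time. Solving the kernel in this way contradicts (i).

(iii) Apply Lemma 3.4 with sufficiently small $\delta$ and take $\varepsilon=1/(8m)$. The kernel has size $m^{o(1)}$, so we can solve it optimally in $2^{o(m)}$ time. If the formula is satisfiable, the resulting packing of $I$ has at most $(1+\varepsilon)7m<7m+1$ bins. Otherwise, it has at least $7m+1$ bins. This again contradicts ETH. ∎

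## 4. Data reduction with one extra bin

We now show that the lower bound disappears if one extra bin is acceptable.

**Theorem 4.1.** Given a DVBP instance as a list, one can compute in polynomial time either

- a packing with at most $\mathrm{OPT}+1$ bins, or
- an instance with multiplicities that has the same packings and size $O(d\tau^5\log^2\tau+d\tau^4\log d)$.

Moreover, distinguishing $\mathrm{OPT}\le k$ from $\mathrm{OPT}\ge k+2$ reduces in polynomial time to one list instance of the decision version of size $\mathrm{poly}(\tau+d)$.

We first prove that few distinct configurations suffice, and then show how to find a packing.

### 4.1. Few distinct configurations

**Theorem 4.2.** Every DVBP instance has a packing with at most $\mathrm{OPT}+1$ bins and $O(\tau\log\tau)$ distinct configurations. The hidden constant does not depend on $d$.

For a real vector $z$ indexed by configurations, let $W(z):=\sum_xz_x\,x$. The *support* of $z$ is the set of all $x$ with $z_x\ne0$. Let $\sigma$ be the least natural number such that
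$$p>36\,\tau\log p\qquad\text{for all integers }p>\sigma.\tag{1}$$
Then $36\tau\le\sigma=O(\tau\log\tau)$.

The following lemma uses an approximate version of the pigeonhole exchanges of Eisenbrand and Shmonin [5]. As in [13], the errors of successive support reductions form a convergent series.

The difficulty is that removing a frequently used configuration takes many exchanges, whose errors add up. We therefore combine $\tau+1$ exchanges with real coefficients so that their errors cancel exactly. We then pay only for rounding the coefficients.

**Lemma 4.3.** For every nonnegative integer vector $z$, there is a nonnegative integer vector $z'$ with the same sum of entries, a support of size at most $\sigma$, and $\|W(z')-W(z)\|\le1/2$.

*Proof.* Suppose that the support has size $p>\sigma$. We show how to shrink it while preserving the sum of entries and changing $W(z)$ by at most $p^{-2}$ in norm. This suffices, since $\sum_{p>\sigma}p^{-2}\le1/2$.

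An *exchange* on a subset $A$ of the support is a nonzero vector $u\in\{-1,0,1\}^A$ whose entries sum to zero and which satisfies $\|W(u)\|\le p^{-4}$.

*Every $A$ with $|A|\ge p/4$ has an exchange.* For each $X\subseteq A$, record $|X|$ and the $\tau$ integers
$$\Bigl\lfloor p^5\sum_{x\in X}x_i/\mu_i\Bigr\rfloor\in\{0,\dots,p^6\}.$$
There are at most $(p+1)(p^6+1)^\tau\le p^{9\tau}$ records, which is less than $2^{p/4}$ by (1). So two distinct subsets have the same record. The difference $u$ of their indicator vectors is an exchange, because $\|W(u)\|\le\tau p^{-5}\le p^{-4}$.

Call a configuration $x$ in the support *heavy* if $z_x>2(\tau+1)$, and *light* otherwise. We repeat the following until the support shrinks.

*Case 1: The set $H$ of heavy configurations has size at least $p/2$.* Choose exchanges $u_1,\dots,u_{\tau+1}$ on $H$ one after another. After each choice, exclude from all later choices one configuration on which the chosen exchange is nonzero. This is possible since $p/2-\tau\ge p/4$, and it makes the exchanges linearly independent.

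The vectors $W(u_l)\in\mathbb R^\tau$ are linearly dependent. Hence there is a nonzero vector $v=\sum_l\lambda_lu_l$ with $W(v)=0$. Its entries sum to zero, so one of them is negative. Scale $\lambda$ by a positive factor so that
$$\min_{x\in H}(z_x+v_x)=\tau+1 .$$
Now replace $z$ by $z+v'$, where $v':=\sum_l\lfloor\lambda_l\rfloor u_l$.

Each entry of $v'-v$ has absolute value at most $\tau+1$. Thus $z$ remains a nonnegative integer vector, and a configuration attaining the minimum is no longer heavy. Entries outside $H$ do not change, so the number of heavy configurations decreases. The error is
$$\|W(v')\|=\|W(v'-v)\|\le(\tau+1)p^{-4}.$$

*Case 2: More than $p/2$ configurations are light.* Take an exchange on them, and add it to $z$ repeatedly until an entry becomes zero. This takes at most $2(\tau+1)$ additions and shrinks the support. The error is at most $2(\tau+1)p^{-4}$.

Both cases preserve the sum of entries. Case 1 occurs at most $p$ times and Case 2 at most once. The total error is at most $(p+2)(\tau+1)p^{-4}\le p^{-2}$. ∎

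*Proof of Theorem 4.2.* Let $z$ count the configurations of an optimal packing. Lemmas 4.3 and 2.1 give $\mathrm{OPT}+1$ configurations with sum at least $\nu$, of which at most $\sigma+1$ are distinct.

Arrange the bins so that equal configurations form consecutive runs. For each type, drop its surplus requests starting from the first bin. A prefix of the bins loses all requests of this type, at most one further bin loses some, and the rest are unchanged. This adds at most two runs per type, leaving at most $\sigma+2\tau+1$ distinct configurations. ∎

### 4.2. Finding a packing

**Theorem 4.4.** A packing with at most $\mathrm{OPT}+1$ bins can be found in $2^{O(\tau^2\log^2\tau)}d^{O(\tau)}n+\mathrm{poly}(|I|)$ time.

We group the configurations into classes and require only the number of bins in each class to be integral. Programs of this kind, with other classes, appear in [16, 18, 14]. By Lemma 4.3, we need only $\sigma$ classes at a time.

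*Proof.* First apply Lemma 2.3(i). Partition the configurations into *cells* according to the vector
$$\bigl(\lfloor2\tau^2x_i/\mu_i\rfloor\bigr)_{i=1}^\tau .$$
There are at most $(2\tau^2+1)^\tau$ cells. Configurations $x,x'$ in the same cell satisfy $\|x-x'\|\le1/(2\tau)$.

Each cell $c$ is the set of integer points of $P$ in a box. By Proposition 2.2(d), we can list the vertex set $V_c$ of its convex hull in $(2d\tau\log n)^{O(\tau)}$ time.

For each set $\mathcal C$ of at most $\sigma$ nonempty cells, solve
$$
\begin{aligned}
\min\ &\sum_{c\in\mathcal C}k_c\quad\text{subject to}\\
&\sum_{x\in V_c}\lambda_x=k_c\quad(c\in\mathcal C),\\
&\|\nu-W(\lambda)\|\le1/2,\\
&\lambda\ge0,\qquad k_c\in\mathbb N\quad(c\in\mathcal C),
\end{aligned}
$$
where $\lambda$ is indexed by $\bigcup_{c\in\mathcal C}V_c$. The norm constraint becomes linear with $\tau$ auxiliary real variables.

One of these programs has value at most $\mathrm{OPT}$. To see this, apply Lemma 4.3 to an optimal packing, and let $\mathcal C$ consist of the cells meeting the resulting support. Then write each configuration used as a convex combination of the vertices of its cell.

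Take a solution of least value over all $\mathcal C$, and discard the cells with $k_c=0$. Keeping all $k_c$ and $W(\lambda)$ fixed imposes $|\mathcal C|+\tau$ equations on $\lambda$. By passing to a basic feasible solution, we may assume that $\lambda$ has at most $|\mathcal C|+\tau$ positive entries.

In each cell, choose one configuration with a positive entry as its representative. At most $\tau$ other entries are positive. Round each of them down and add its fractional part to the entry of its representative. Since each $k_c$ is an integer, $\lambda$ becomes integral.

This changes $W(\lambda)$ by at most $\tau\cdot1/(2\tau)=1/2$ in norm. Hence $\|\nu-W(\lambda)\|\le1$, and Lemma 2.1 yields a packing with at most $\mathrm{OPT}+1$ bins.

There are $2^{O(\sigma\tau\log\tau)}=2^{O(\tau^2\log^2\tau)}$ programs. By Proposition 2.2(c), each takes $\sigma^{O(\sigma)}(2d\tau\log n)^{O(\tau)}$ time. The claimed bound follows because $(\ln n)^r\le r!\,n$ for all $r\in\mathbb N$. ∎

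*Proof of Theorem 4.1.* If $\log n\ge\tau^2\log^2\tau+\tau\log d$, then the algorithm of Theorem 4.4 runs in polynomial time. Its packing has at most $k+1$ bins if $\mathrm{OPT}\le k$, and at least $k+2$ bins if $\mathrm{OPT}\ge k+2$. For smaller $n$, both claims follow from Lemma 2.3. ∎

### 4.3. Limits in unbounded dimension

The linear bound of [13] does not extend to arbitrary dimension, and the dependence on $d$ in Theorem 4.1 is needed.

**Proposition 4.5.**

(i) For every $\tau$, there is an instance with at most $\tau$ types in which every packing with at most $\mathrm{OPT}+1$ bins has $\Omega(\tau\log\tau)$ distinct configurations.

(ii) The size in Theorem 4.1 cannot be made polynomial in $\tau$ alone, unless $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$.

*Proof.* All requests have the same time interval. Give each type a private resource of capacity one, of which it demands one unit. A bin then holds at most one request per type. We can *forbid* a set $U$ of types from sharing a bin by a resource of capacity $|U|-1$, of which each type in $U$ demands one unit.

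To *double* such an instance, take two copies on disjoint types and resources, and forbid all pairs of types from different copies. This doubles the optimum. A packing with one extra bin packs one of the copies optimally.

(i) For every $r$, there are $p=\Omega(r\log r)$ vectors in $\{0,1\}^r$ with pairwise distinct subset sums [21]. Append to each vector its complement. This gives a family $F\subseteq\{0,1\}^{2r}$ with distinct subset sums whose members each have $r$ ones. Use $2r$ types, and forbid every set not contained in the support of a member of $F$.

If $\nu$ is the sum of a subset $X\subseteq F$, then $\mathrm{OPT}=|X|\le p$, and optimal packings use only members of $F$. Such a packing with at most $p/10$ distinct configurations is determined by its support and the partial sums of its multiplicities. The number of these packings is therefore at most
$$\Bigl(\sum_{i\le p/10}\binom pi\Bigr)^2\le2^{0.94p}<2^p .$$
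So, for one of the $2^p$ vectors $\nu$, every optimal packing has more than $p/10$ distinct configurations. Doubling this instance proves the claim with at most $4r$ types.

(ii) Given a CNF formula with $N$ variables and nonempty clauses, create one request for each literal and one request $\bot$. Forbid each pair of complementary literals, and forbid $C\cup\{\bot\}$ for each clause $C$. Two bins suffice if and only if the formula is satisfiable: the false literals share a bin with $\bot$.

After doubling, $\tau=4N+2$, and the optimum is at most $4$ or at least $6$, respectively. A size bound polynomial in $\tau$ would thus compress CNF satisfiability to $\mathrm{poly}(N)$ bits. This implies $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$ [7]. ∎

## 5. $(1+\varepsilon)$-approximate data reduction

The instance with multiplicities in Theorem 4.1 may still represent exponentially many requests. If a relative error is acceptable, we can output a short list from which approximate solutions of any quality can be recovered.

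**Theorem 5.1.** For every rational $\varepsilon\in(0,1]$, DVBP has a $(1+\varepsilon)$-approximate kernel with $O(\tau^6\varepsilon^{-2}\log(\tau/\varepsilon))$ requests and size $d\cdot\mathrm{poly}(\tau/\varepsilon)$. Both algorithms run in time polynomial in $|I|$ and the length of $\varepsilon$.

The first reduction rule bounds the number of bins, and the second bounds the number of requests.

### 5.1. Scaling multiplicities

Let $\Lambda:=\max_i\lceil\nu_i/\mu_i\rceil$. No bin holds more than $\mu_i$ requests of type $i$, and the types can be packed separately. Hence
$$\Lambda\le\mathrm{OPT}(I)\le\tau\Lambda.$$
Set $q:=\max\{1,\lfloor\varepsilon\Lambda/\tau\rfloor\}$ and $K:=\lceil3\tau^2/\varepsilon\rceil$.

**Reduction Rule 5.2.** Keep only $\lceil\nu_i/q\rceil$ requests of each type $i$.

**Lemma 5.3.** The resulting instance $I_1$ satisfies $\mathrm{OPT}(I_1)\le K$. Every $\beta$-approximate solution of $I_1$ yields a $(1+\varepsilon)\beta$-approximate solution of $I$ in polynomial time.

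*Proof.* Consider the linear program $\min\{\sum_x\lambda_x: W(\lambda)=\nu/q,\ \lambda\ge0\}$ over the configurations of $I$. Its value is at most $\mathrm{OPT}(I)/q$, and a basic optimal solution has at most $\tau$ positive entries. Rounding these up gives configurations whose sum is integral and at least $\nu/q$. Therefore,
$$\mathrm{OPT}(I_1)\le\mathrm{OPT}(I)/q+\tau.\tag{2}$$
Since $q\ge\varepsilon\Lambda/(2\tau)$, the right-hand side is at most $2\tau^2/\varepsilon+\tau\le K$.

If $q=1$, then $I_1=I$. Otherwise, $q\tau\le\varepsilon\Lambda$. Given a packing of $I_1$, take $q$ copies of each bin and drop the surplus requests. By (2), the number of bins is at most
$$q\beta\,\mathrm{OPT}(I_1)\le\beta(\mathrm{OPT}(I)+q\tau)\le(1+\varepsilon)\beta\,\mathrm{OPT}(I).\qquad∎$$

### 5.2. Merging requests

**Reduction Rule 5.4.** For each type of $I_1$, do the following. While $R>0$ of its requests are unprocessed, replace $\lceil R/K\rceil$ of them by one processed request with their total demand and their common time interval.

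**Lemma 5.5.** If $I_1$ has $n_1$ requests, then the resulting instance $I_2$ has at most $\tau(K\ln n_1+1)$ requests. Every packing of $I_2$ yields a packing of $I_1$ with equally many bins, and $\mathrm{OPT}(I_2)=\mathrm{OPT}(I_1)$.

*Proof.* After $j$ steps for one type, $R\le n_1(1-1/K)^j\le n_1e^{-j/K}$. This gives the bound on the number of requests. Splitting the merged requests turns a packing of $I_2$ into one of $I_1$.

Conversely, an optimal packing of $I_1$ has at most $K$ bins. In each step, one of them holds at least $\lceil R/K\rceil$ unprocessed requests of the current type. These requests are interchangeable, so we may take the merged ones from that bin. The packing thus remains feasible throughout. ∎

*Proof of Theorem 5.1.* Apply Reduction Rule 5.2. If $\log n_1\ge\tau K\log(\tau K)$, then Proposition 2.2(e) solves $I_1$ in polynomial time. We output a trivial instance and recover a $(1+\varepsilon)$-approximate solution by Lemma 5.3.

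Otherwise, apply Reduction Rule 5.4. It leaves
$$O(\tau^2K^2\log(\tau K))=O(\tau^6\varepsilon^{-2}\log(\tau/\varepsilon))$$
requests. Apply Lemma 2.3(i) to $I_2$ and output the result as a list. Its size is $d\cdot\mathrm{poly}(\tau/\varepsilon)$. Solutions are recovered by Lemmas 5.5 and 5.3. ∎

## 6. Conclusion

For a fixed number of resources, and assuming ETH, exact data reduction for DVBP cannot reach size subexponential in the number of request types. Polynomial size is possible with one extra bin or with a factor of $1+\varepsilon$. In the latter case, the dependence on $1/\varepsilon$ cannot be made subpolynomial under ETH.

We have not run experiments, and our polynomials are too large to guarantee a gain on the traces of [1]. Lowering their degrees is a natural next step. We also leave open whether $O(\tau)$ configurations suffice with one extra bin when $d$ is fixed.

## References

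[1] R. van Bevern, A. Melnikov, P. V. Smirnov, O. Yu. Tsidulko. On data reduction for dynamic vector bin packing. arXiv:2205.08769, 2022.

[2] E. G. Coffman, Jr., M. R. Garey, D. S. Johnson. Dynamic bin packing. *SIAM J. Comput.* 12, 1983.

[3] W. Cook, M. Hartmann, R. Kannan, C. McDiarmid. On integer points in polyhedra. *Combinatorica* 12, 1992.

[4] A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.* 44, 2015.

[5] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34, 2006.

[6] M. Etscheid, S. Kratsch, M. Mnich, H. Röglin. Polynomial kernels for weighted problems. *J. Comput. Syst. Sci.* 84, 2017.

[7] L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *J. Comput. Syst. Sci.* 77, 2011.

[8] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

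[9] M. X. Goemans, T. Rothvoss. Polynomiality for bin packing with a constant number of item types. *J. ACM* 67, 2020.

[10] M. Hartmann. Cutting planes and the complexity of the integer hull. Technical report, Cornell University, 1988.

[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[12] K. Jansen, F. Ohnesorge, L. Pirotton. A tight double-exponential lower bound for high-multiplicity bin packing. arXiv:2512.02691, 2025.

[13] K. Jansen, F. Ohnesorge, L. Pirotton. Linear configuration support for additive-one bin packing. arXiv:2612.07749, 2026.

[14] K. Jansen, F. Ohnesorge, B. Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.

[15] K. Jansen, L. Pirotton, M. Tutas. The support of bin packing is exponential. *ESA*, 2025.

[16] K. Jansen, R. Solis-Oba. A polynomial time OPT+1 algorithm for the cutting stock problem with a constant number of object lengths. *Math. Oper. Res.* 36, 2011.

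[17] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 1987.

[18] T. Koana, S. Kumabe. High-multiplicity bin packing is FPT. arXiv:2609.16923, 2026.

[19] Ł. Kowalik, A. Lassota, K. Majewski, M. Pilipczuk, M. Sokołowski. Detecting points in integer cones of polytopes is double-exponentially hard. *SOSA*, 2024.

[20] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.

[21] B. Lindström. On a combinatorial problem in number theory. *Canad. Math. Bull.* 8, 1965.

[22] D. Lokshtanov, F. Panolan, M. S. Ramanujan, S. Saurabh. Lossy kernelization. *STOC*, 2017.
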